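\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Log}{\operatorname{Log}}
\renewcommand{\P}{\mathrm{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Convergence Rates for Quasi-Infinitely Divisible Distributions via a Single Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the error bounds of Panov and Ryabchenko~\cite{PR} for Fourier estimates of the triplet of a quasi-infinitely divisible distribution. The three parameter estimates are the coefficients of one fixed projection, and the density estimate comes from its residual. For contaminated normal distributions, one inequality for the logarithm then controls both the statistical error and the bias. Neither the convolution series for the quasi-L\'evy measure nor a linearisation is needed. The parameter bounds are obtained as originally stated. The printed density bound requires two corrections, as we show by an example, and we prove it in a corrected form.
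\end{abstract}

\section{Introduction}
A probability law is called quasi-infinitely divisible (QID) when its characteristic function is a quotient of two infinitely divisible (ID) characteristic functions. Such a law has a L\'evy--Khintchine representation with a signed jump measure (Lindner, Pan and Sato~\cite{LPS}). An important example is the contaminated normal distribution
\begin{equation}\label{model}
\mu=p\,N(0,\sigma^2)+(1-p)\,N(0,\sigma^2)*\Lambda,\qquad 1/2<p<1,
\end{equation}
where $\Lambda$ is a probability measure.

Fourier estimates of the triplet of an ID law were developed by Belomestny and Rei{\ss}~\cite{BR06,BR15} and Gugushvili~\cite{G}. Jin and Cai~\cite{JC} used high frequencies in a similar way to identify the normal component of a mixture. Panov and Ryabchenko~\cite{PR} extended the method of~\cite{BR15} to QID laws. Their main result, Theorem~2, gives fast rates in the model~\eqref{model} for supersmooth $\Lambda$, and builds on their Theorem~1 for a general smoothness class. Their later paper~\cite{PR2} studies different estimates, for laws with a discrete part. We know of no other proof of these two theorems.

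\medskip
\textit{Contribution.} We prove both theorems, keeping their numbers. The proof in~\cite{PR} works parameter by parameter and splits each error into a linear term, a quadratic remainder and a bias. For the mixture, it takes from~\cite{LPS} an expansion of the quasi-L\'evy measure in convolution powers of $\Lambda$, and estimates the bias term by term. We replace this by two observations.
\begin{enumerate}
\item After rescaling, the procedure is a projection that does not depend on $n$. All four errors are controlled by the effect of a perturbation on this projection.
\item In the model~\eqref{model}, the empirical characteristic function $\phi_n$ factorises as
\[
\phi_n(u)=pe^{-\sigma^2u^2/2}\,\Bigl(1+\frac{1-p}{p}\cH(u)\Bigr)\Bigl(1+\frac{\phi_n(u)-\phi(u)}{\phi(u)}\Bigr),
\]
where $\phi$ and $\cH$ are the characteristic functions of $\mu$ and $\Lambda$. The procedure is exact on the first factor. Both other factors are handled by
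\begin{equation}\label{log}
|\Log(1+az)|=\Bigl|\int_0^a\frac{z\,dt}{1+tz}\Bigr|\le|z|\log\frac1{1-a},
\qquad |z|\le1,\ \ 0\le a<1,
\end{equation}
where $\Log$ is the principal logarithm.
\end{enumerate}
The resulting proof of Theorem~\ref{thm2} uses no theory of QID laws and no smoothness of the least squares weight.

Several ingredients are known. The splitting into statistical error and bias, and the Plancherel step~\eqref{dual}, come from~\cite{BR06,BR15} and are used in~\cite{PR}. The logarithm of an empirical characteristic function is bounded without linearisation by Belomestny, Trabs and Tsybakov~\cite{BTT}, among others. The factorisation of $\phi$ is the starting point for the series in~\cite{LPS}, and that series is summed back to a logarithm in an example in~\cite[Section~5.3]{PR2}.

One part of the two theorems cannot be proved as printed. The density bound fails when the Fourier inversion extends beyond the frequencies at which $\phi_n$ is controlled, and one of its constants lacks a square. Remark~\ref{false} gives the details.

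\medskip
\textit{Structure.} Sections~\ref{sec2} and~\ref{sec3} introduce the classes and the estimates. Section~\ref{sec4} contains the projection lemma and the two theorems. The theorems and the counterexample are proved in Section~\ref{sec5}.

\section{Classes of quasi-infinitely divisible distributions}\label{sec2}
Write $\F[f](u)=\int e^{\ii ux}f(x)\,dx$, and fix an integer $r\ge1$. The class $\cS=\cS(r,\bar\sigma,C)$ consists of the laws with characteristic function
\begin{equation}\label{LK}
\phi(u)=\exp\Bigl\{-\lambda^*+\ii\gamma^*u-\tfrac12\sigma^2u^2+\F[s](u)\Bigr\},
\end{equation}
where $s\in L^1(\R)$ is real and $r$ times differentiable, and
\begin{gather}
0<\sigma\le\bar\sigma,\quad |\gamma^*|\le C,\quad 0\le\lambda^*\le C,\quad
\|s^{(r)}\|_2\le C,\quad\|s^{(r)}\|_\infty\le C,\nonumber\\
\int_{|x|>1}|x|\,|s(x)|\,dx\le C.\label{moment}
\end{gather}
Condition~\eqref{moment} is discussed in Remark~\ref{remmoment}. Since $\F[s^{(r)}](u)=(-\ii u)^r\F[s](u)$, Plancherel's theorem gives
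\begin{equation}\label{sob}
\int_\R|u|^{2r}|\F[s](u)|^2\,du\le2\pi C^2 .
\end{equation}
The subclass $\cS^*$ consists of those members of $\cS$ which have the form~\eqref{model} with
\begin{equation}\label{ss}
p\ge\underline p>1/2,\qquad |\cH(u)|\le c_1e^{-c_2|u|^\alpha},\quad u\in\R,
\end{equation}
for fixed $\underline p$ and $c_1,c_2,\alpha>0$.

\section{Fourier-based estimation as a projection}\label{sec3}
Let $X_1,\dots,X_n$ be an i.i.d.\ sample from $\mu\in\cS$, and let $\phi_n(u)=n^{-1}\sum_ke^{\ii uX_k}$. By $\log\phi$ and $\log\phi_n$ we mean the continuous logarithms vanishing at $0$. Choose cut-offs $U_n,T_n\ge1$, and put $\tau_n=\min(T_n,U_n)$.

\medskip
\textit{Parametric part.} For $t=(t_0,t_1,t_2)\in\R^3$ put
\[
Q_t(v)=-t_0+\ii t_1v-\tfrac12t_2v^2,\qquad |t|=|t_0|+|t_1|+|t_2|.
\]
Fix $\varepsilon\in(0,1)$ and a nonzero weight $w\ge0$ in $L^1([\varepsilon,1])$. For a continuous complex function $f$, let $L[f]$ be the vector $t$ minimising $\int_\varepsilon^1w|f-Q_t|^2$. By the normal equations,
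\[
L[f]=\Bigl(\int k_0\Re f,\ \int k_1\Im f,\ \int k_2\Re f\Bigr),
\]
where each $k_j$ is $w$ times a real polynomial, extended by zero outside $[\varepsilon,1]$. Thus $L$ is real-linear, and
\begin{equation}\label{proj}
L[Q_t]=t,\qquad |L[f]|\le\Bigl(\sum_j\|k_j\|_1\Bigr)\max_{[\varepsilon,1]}|f|.
\end{equation}
(For a signed $w$ with nonsingular normal equations, take these equations as the definition. Nothing below changes.) The rescaled parameter and its estimate are
\[
\theta=(\lambda^*,U_n\gamma^*,U_n^2\sigma^2),\qquad
\theta_n=(\lambda_n^*,U_n\gamma_n^*,U_n^2\sigma_n^2):=L[\log\phi_n(U_n\,\cdot)].
\]
The real and imaginary parts are fitted independently, so the substitution $u=U_nv$ shows that $\lambda^*_n,\gamma^*_n,\sigma^2_n$ are exactly the estimates of~\cite{PR}. There $k_0,k_1,k_2$ are denoted by $w^1_{\lambda^*},w^1_{\gamma^*},w^1_{\sigma^2}$.

\medskip
\textit{Nonparametric part.} Let $w_s$ be a measurable function which vanishes outside $[-1,1]$ and satisfies
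\begin{equation}\label{ws}
|1-w_s(v)|\le K|v|^r,\qquad v\in\R,
\end{equation}
for some $K$. In particular, $w_s$ is bounded. This is all we need of the conditions in~\cite{PR} that $w_s$ be $r$-H\"older with $w_s(0)=1$. Define $s_n$ by
\begin{equation}\label{sn}
\F[s_n](u)=\bigl(\log\phi_n(u)-Q_{\theta_n}(u/U_n)\bigr)\,w_s(u/T_n)\,\mathbf 1\{|u|\le U_n\}.
\end{equation}
The estimate of~\cite{PR}, which we call $\tilde s_n$, is defined without the indicator. Hence $s_n=\tilde s_n$ whenever $T_n\le U_n$.

\section{Convergence analysis}\label{sec4}
\subsection{The general class}
As in~\cite{PR}, fix $\chi^\circ>0$ and put
\[
\chi_n=\chi^\circ\frac{\sqrt{\log(nU_n^2)/n}}{\min_{|u|\le U_n}|\phi(u)|},\qquad
\A_n=\Bigl\{\max_{|u|\le U_n}\Bigl|\frac{\phi_n(u)}{\phi(u)}-1\Bigr|\le\chi_n\Bigr\}.
\]
We also write
\[
\cE_n=e^{C}\sqrt{\log(nU_n^2)/n}\;e^{\bar\sigma^2U_n^2/2}.
\]
The constants in $\lesssim$ depend only on $w$, $K$, $r$ and $\chi^\circ$.

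\begin{lem}\label{lem}
Let $\mu\in\cS$ and $B_n=\bigl|L[\F[s](U_n\,\cdot)]\bigr|$.
\begin{enumerate}
\item[(i)] If $\chi_n\le1/2$, then on $\A_n$ we have $|\theta_n-\theta|\lesssim\chi_n+B_n$ and
\[
\|s_n-s\|_2^2\lesssim(\chi_n+B_n)^2\tau_n+C^2T_n^{-2r}+\int_{|u|>U_n}|\F[s](u)|^2\,du.
\]
\item[(ii)] Suppose that $|\F[s]|\le M$ on $\R$, and $|\F[s](u)|\le1$ for $|u|\ge u_0$. If $U_n^2\ge u_0^2+2M/\bar\sigma^2$, then $\chi_n\le e\chi^\circ\cE_n$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) On $[-U_n,U_n]$ the function $\Delta=\Log(\phi_n/\phi)$ is continuous and vanishes at $0$. Therefore
\[
\log\phi_n(u)=Q_\theta(u/U_n)+\F[s](u)+\Delta(u),\qquad|u|\le U_n.
\]
Moreover $|\Delta|\le2\chi_n$, by~\eqref{log} with $a=1/2$ and $z=2(\phi_n/\phi-1)$. Put $u=U_nv$ and apply $L$. By~\eqref{proj}, this gives the first bound. Substituting the same identity into~\eqref{sn}, we get for $|u|\le U_n$
\begin{equation}\label{res}
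\F[s_n-s](u)=\bigl(\Delta(u)-Q_{\theta_n-\theta}(u/U_n)\bigr)w_s(u/T_n)-\bigl(1-w_s(u/T_n)\bigr)\F[s](u).
\end{equation}
The first term vanishes for $|u|>\tau_n$. Its modulus is $\lesssim\chi_n+B_n$, because $|Q_t|\le|t|$ on $[-1,1]$. The second has squared $L^2$ norm $\lesssim C^2T_n^{-2r}$, by~\eqref{sob} and~\eqref{ws}. Since $\F[s_n](u)=0$ for $|u|>U_n$, Plancherel's theorem gives the second bound.

(ii) Consider $|u|\le u_0$ and $u_0\le|u|\le U_n$ separately. In both cases~\eqref{LK} gives
\[
-\log|\phi(u)|\le C+\tfrac12\bar\sigma^2u^2+|\F[s](u)|\le C+\tfrac12\bar\sigma^2U_n^2+1.\qedhere
\]
\end{proof}

\begin{thm}\label{thm1}
Assume that $\F[k_j(v)/v^r]\in L^1(\R)$ for $j=0,1,2$, and put
\[
\cR_n=\cE_n+CU_n^{-r-1}.
\]
There is a number $U_0$, depending only on the parameters of $\cS$, with the following property. If $\mu\in\cS$, $U_n\ge U_0$ and $\chi_n\le1/2$, then on $\A_n$
\begin{gather*}
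|\sigma_n^2-\sigma^2|\lesssim\frac{\cR_n}{U_n^2},\qquad
|\lambda_n^*-\lambda^*|\lesssim\cR_n,\qquad
|\gamma_n^*-\gamma^*|\lesssim\frac{\cR_n}{U_n},\\
\|s_n-s\|_2^2\lesssim\cR_n^2\tau_n+C^2\tau_n^{-2r}.
\end{gather*}
\end{thm}

In~\cite{PR} it is assumed that $U_n,T_n\to\infty$, $\chi_n\to0$ and $\P(\A_n)\to1$, and the bounds are derived for large $n$. For such $n$ our conditions hold. The assumption on $\P(\A_n)$ plays no role in a bound that holds on $\A_n$.

\begin{remark}\label{remmoment}
In~\cite{PR}, condition~\eqref{moment} is printed with $s$ in place of $|s|$. The comment after Lemma~2 there calls the same condition on the positive part of $s$ a relaxation, so $|s|$ is evidently meant. We use~\eqref{moment} only to make $U_0$ in Theorem~\ref{thm1} independent of $\mu$. With no moment condition at all, Theorem~\ref{thm1} holds with the same constants and $U_0=U_0(\mu)$, and Theorem~\ref{thm2} holds unchanged.
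\end{remark}

\subsection{Mixtures of the form~\eqref{model}}

\begin{thm}\label{thm2}
Put $\tilde c_1=-c_1\log(2\underline p-1)$ and
\[
\breve\cR_n=\cE_n+\tilde c_1e^{-c_2\varepsilon^\alpha U_n^\alpha}.
\]
There is a number $U_0$, depending only on the parameters of $\cS^*$, with the following property. If $\mu\in\cS^*$, $U_n\ge U_0$ and $\chi_n\le1/2$, then on $\A_n$
\begin{gather*}
|\sigma_n^2-\sigma^2|\lesssim\frac{\breve\cR_n}{U_n^2},\qquad
|\lambda_n^*-\lambda^*|\lesssim\breve\cR_n,\qquad
|\gamma_n^*-\gamma^*|\lesssim\frac{\breve\cR_n}{U_n},\\
\|s_n-s\|_2^2\lesssim\breve\cR_n^2\tau_n+C^2T_n^{-2r}.
\end{gather*}
\end{thm}

\begin{remark}
Take $U_n^2=\log n/\sigma_{\max}^2$ with $\sigma_{\max}>\bar\sigma$, and $T_n=n^\beta$ with any $\beta>0$. If $\alpha\ge2$, all four errors decay polynomially. So does the error of $p_n=e^{-\lambda_n^*}$, since $p=e^{-\lambda^*}$ by~\eqref{closed} below. If $\alpha<2$, the second term of $\breve\cR_n$ has order $\exp\{-c(\log n)^{\alpha/2}\}$. Thus the polynomial bound for $\breve\cR_n$ in~\cite[Remark~4]{PR} requires $\alpha\ge2$.
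\end{remark}

\begin{remark}\label{false}
The density bound printed in~\cite{PR} is
\begin{equation}\label{printed}
\|\tilde s_n-s\|_2^2\lesssim\chi_n^2T_n+R_n^2T_n\Bigl(1+\frac{T_n}{U_n^2}+\frac{T_n^2}{U_n^4}\Bigr)+CT_n^{-2r},
\end{equation}
where $R_n=\cR_n$ on $\cS$ and $R_n=\breve\cR_n$ on $\cS^*$. For $T_n\le U_n$, our theorems imply~\eqref{printed} with $C^2$ in the last term. On $\cS^*$ they imply the same bound for every $T_n$, once $\tilde s_n$ is replaced by $s_n$. The following two facts explain these changes. Both hold for either choice of $R_n$.
\begin{enumerate}
\item[(a)] For every $a>1$, the bound~\eqref{printed} can fail with $T_n=aU_n$, whatever the implied constant.
\item[(b)] Even for $T_n\le U_n$, the bound~\eqref{printed} fails if the implied constant is independent of the class. If it may depend on $C$, there is no difference between $C$ and $C^2$.
\end{enumerate}
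The proof in~\cite{PR} uses $T_n\le U_n$ tacitly, since it applies the inequality defining $\A_n$ on all of $[-T_n,T_n]$.
\end{remark}

\section{Proofs}\label{sec5}
The two theorems follow from Lemma~\ref{lem} independently of each other.

\subsection{Proof of Theorem~\ref{thm1}}
\textbf{1.} Put $f_j(v)=k_j(v)/v^r$. Its Fourier transform is bounded and integrable, so $f_j\in L^2(\R)$. By Plancherel's theorem,
\begin{equation}\label{dual}
\Bigl|\int k_j(v)\F[s](U_nv)\,dv\Bigr|
=U_n^{-r}\Bigl|\int\F[f_j](U_nx)\,s^{(r)}(x)\,dx\Bigr|
\le\frac{C\|\F[f_j]\|_1}{U_n^{r+1}}.
\end{equation}
As the $k_j$ are real, $B_n\lesssim CU_n^{-r-1}$. By~\eqref{sob}, the integral in Lemma~\ref{lem}(i) is at most $2\pi C^2U_n^{-2r}$. The numbers $M,u_0$ in Lemma~\ref{lem}(ii) exist by the Riemann--Lebesgue lemma. This proves all four bounds, with $U_0^2=u_0^2+2M/\bar\sigma^2$.

\medskip\noindent
\textbf{2.} It remains to choose $M,u_0$ uniformly over $\cS$. (In~\cite{PR} the inequality $|\Re\F[s]|\le1$ is used instead, but it fails at $0$ when $\lambda^*>1$.) Let $P$ be the Taylor polynomial of $s$ at $0$ of degree $r-1$. Then $|s-P|\le C|x|^r$ and $|s'-P'|\le C|x|^{r-1}$. By~\eqref{moment}, $\int_1^2|P|\le C(1+2^r)$, which bounds the coefficients of $P$. Hence $s$ and $s'$ are bounded on each compact interval, uniformly over $\cS$. Also $\int_{|x|>R}|s|\le C/R$ for $R\ge1$.

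By the Arzel\`a--Ascoli theorem, these functions $s$ form a totally bounded subset of $L^1(\R)$. If $g_1,\dots,g_m$ is a $1/2$-net for it, then $|\F[s]|\le1/2+\max_l|\F[g_l]|$. The Riemann--Lebesgue lemma for $g_1,\dots,g_m$ gives common values of $M$ and $u_0$.\qed

\subsection{Proof of Theorem~\ref{thm2}}
Put $\rho=(1-p)/p<1$. From~\eqref{model},
\[
\log\phi(u)=\log p-\tfrac12\sigma^2u^2+\Log(1+\rho\cH(u)).
\]
Both this formula and~\eqref{LK} express $\log\phi$ as a polynomial plus a function vanishing at infinity. Such a decomposition is unique. Hence $\sigma$ has the same value in both, and
\begin{equation}\label{closed}
\lambda^*=-\log p,\qquad\gamma^*=0,\qquad\F[s]=\Log(1+\rho\cH).
\end{equation}
Put $M=-\log(2\underline p-1)$. Since $1-\rho\ge2\underline p-1$, inequality~\eqref{log} gives
\[
|\F[s](u)|\le M|\cH(u)|\le\min\bigl(M,\ \tilde c_1e^{-c_2|u|^\alpha}\bigr).
\]
This bounds every term in Lemma~\ref{lem}. Part~(ii) applies with $M,u_0$ depending only on the class, so $\chi_n\lesssim\cE_n$. By~\eqref{proj}, $B_n\lesssim\tilde c_1e^{-c_2\varepsilon^\alpha U_n^\alpha}$. Finally,
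\[
\int_{|u|>U_n}|\F[s](u)|^2\,du\le\breve\cR_n^2\int_{|u|>U_n}e^{-2c_2(1-\varepsilon^\alpha)|u|^\alpha}\,du\le\breve\cR_n^2\tau_n,
\]
once $U_0$ is large enough in terms of $c_2$, $\alpha$ and the fixed number $\varepsilon$. Part~(i) now gives all four bounds.\qed

\subsection{Proof of Remark~\ref{false}}
This subsection is not used in the proofs above. Take $r=1$, $w_s(v)=\max(1-|v|,0)$, a smooth weight $w$ with compact support in $(\varepsilon,1)$, and
\[
\mu=\tfrac34N(0,1)+\tfrac14N(0,1+h^2),\qquad0<h\le1.
\]
Then~\eqref{LK} holds with $\F[s](u)=\log(1+\frac13e^{-h^2u^2/2})$. So $s(x)=h^{-1}g(x/h)$ for a fixed real Schwartz function $g$, and $\mu\in\cS^*$ with $\bar\sigma=1$, $\alpha=2$ and $C=C_0h^{-2}$, where $C_0$ is an absolute constant. Write $a=b^4$ with $b>1$, and take $U_n=\sqrt{\log n}/b$. For fixed $h$, both $\chi_n$ and $\breve\cR_n$ decay polynomially in $n$, and $\cR_n=O(U_n^{-2})$.

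The hypothesis $\P(\A_n)\to1$ also holds. Indeed, $D=\phi_n-\phi$ satisfies $D(0)=0$, $|D(-u)|=|D(u)|$, $\E|D(u)|^2\le1/n$ and $\E|D'(u)|^2\le\E X_1^2/n\le2/n$. Hence
\[
\E\max_{|u|\le U_n}|D(u)|^2\le2\int_0^{U_n}\E|D(u)D'(u)|\,du\le\frac{3U_n}{n},
\]
and Markov's inequality gives $\P(\A_n^c)=O(U_n/\log n)\to0$.

\medskip\noindent
\textbf{(a)} Let $T_n\ge aU_n$ and $u\in I_n=[b^2U_n,b^3U_n]$. Then $w_s(u/T_n)\ge1-1/b$. On $\A_n$, Theorem~\ref{thm2} gives $\lambda_n^*+\sigma_n^2u^2/2=u^2/2+O(1)$ uniformly on $I_n$. If also $|\phi_n(u)|\ge n^{-1/2}=e^{-b^2U_n^2/2}$, then for large $n$ and any branch of the logarithm,
\[
\Re\F[\tilde s_n-s](u)\ge\tfrac12(1-1/b)(b^4-b^2)U_n^2-O(1).
\]
The variables $\sin(uX_k)$ are bounded and centred, and their variance $(1-\phi(2u))/2$ tends to $1/2$ uniformly on $I_n$. By the Berry--Esseen theorem, $\P(|\Im\phi_n(u)|\ge n^{-1/2})$ tends to a positive limit, uniformly on $I_n$. Since $\P(\A_n)\to1$, the theorems of Plancherel and Fubini give
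\[
\E\bigl[\mathbf 1_{\A_n}\|\tilde s_n-s\|_2^2\bigr]\ge cU_n^5\to\infty
\]
for some $c>0$. But for $T_n=aU_n$, the right-hand side of~\eqref{printed} tends to $0$. The lower bound also applies to the choice $T_n=n^\beta$ in~\cite[Remark~4]{PR}.

\medskip\noindent
\textbf{(b)} Let $T_n=\sqrt{U_n}$, so that $\tilde s_n=s_n$. On $\A_n$, the first term in~\eqref{res} has squared $L^2$ norm $O(\breve\cR_n^2T_n)=o(T_n^{-2})$. Therefore, uniformly on $\A_n$,
\[
T_n^2\|s_n-s\|_2^2=\frac1{2\pi}\int_\R\min(|u|,T_n)^2|\F[s](u)|^2\,du+o(1)\longrightarrow h^{-3}\|g'\|_2^2.
\]
The right-hand side of~\eqref{printed}, multiplied by $T_n^2$, tends to $C=C_0h^{-2}$. The ratio of these two limits is unbounded as $h\to0$.\qed

\begin{thebibliography}{9}
\bibitem{BR06} D.~Belomestny and M.~Rei{\ss} (2006). Spectral calibration of exponential L\'evy models. \emph{Finance and Stochastics} 10, 449--474.
\bibitem{BR15} D.~Belomestny and M.~Rei{\ss} (2015). Estimation and calibration of L\'evy models via Fourier methods. In \emph{L\'evy Matters IV}, Lecture Notes in Mathematics 2128, 1--76. Springer.
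\bibitem{BTT} D.~Belomestny, M.~Trabs and A.~B.~Tsybakov (2019). Sparse covariance matrix estimation in high-dimensional deconvolution. \emph{Bernoulli} 25. arXiv:1710.10870.
\bibitem{G} S.~Gugushvili (2009). Nonparametric estimation of the characteristic triplet of a discretely observed L\'evy process. \emph{Journal of Nonparametric Statistics} 21. arXiv:0807.3469.
\bibitem{JC} J.~Jin and T.~T.~Cai (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. \emph{Journal of the American Statistical Association} 102. arXiv:math/0611108.
\bibitem{LPS} A.~Lindner, L.~Pan and K.~Sato (2018). On quasi-infinitely divisible distributions. \emph{Transactions of the American Mathematical Society} 370, 8483--8520.
\bibitem{PR} V.~Panov and A.~Ryabchenko (2025). Statistical inference for quasi-infinitely divisible distributions via Fourier methods. arXiv:2505.14255. Numbering follows the version dated March 2026.
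\bibitem{PR2} V.~Panov and A.~Ryabchenko (2026). Statistical inference based on band-limited kernels: Rational-infinitely divisible distributions and beyond. arXiv:2607.05048.
\end{thebibliography}

\end{document}
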